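# Error-Free Classification of Regular Languages by N-grams: Decidability, Order and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each of $m$ classes is a nonempty regular language, given by a nondeterministic automaton with at most $n$ states, two of which handle the end markers. We ask whether there are an order $N$ and a choice of priors and of one $N$-gram model per class such that the maximum a posteriori rule classifies every word of every class correctly. We prove that this happens exactly when a linear system built from the automata, in which $N$ does not appear, is feasible. Order $4n^{3m-2}+2n^3$ is then enough. For two classes this bound is optimal up to a constant factor, and for $m$ classes the exponent cannot be less than $m$. The question is decidable in polynomial time for each fixed $m$. When $m$ and the alphabet are part of the input, it is PSPACE-complete if all probabilities must be positive, and EXPTIME-complete if zero probabilities are allowed.

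## 1 Introduction

$N$-gram models are the stochastic form of the locally testable languages in strict sense [6]. A common way of using them in Pattern Recognition is to build one model for each class and assign a word to the class of greatest posterior probability. When the results are poor, one increases $N$.

Ruiz, España and García [11] proposed a second way of refining the models. Their $(k,r)$-TTSS languages bound the number of occurrences of certain segments of length at most $k$, with bounds below a threshold $r$. They tabulated the success rate on a ten-class task as $k$ and $r$ grow, and they also tried stochastic automata with the maximum a posteriori rule. Their experiment raises a question that no finite table can answer: *for which tasks is a longer window enough to remove all errors, and how long must it be?* On the remaining tasks, something beyond $N$-grams, such as thresholds, is indispensable.

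We answer this question for regular classes. Call a classifier *perfect* if it makes no error on any word of any class, counting ties as errors. Call it *smoothed* if all its probabilities are positive. For $m$ classes given by automata with at most $n$ states, in the normal form of Section 2.1, we prove the following.

1. A perfect classifier of some order exists iff certain tuples of states admit a *potential*, which is a solution of an explicit linear system. Order $4n^{3m-2}+2n^3$ then suffices. This holds both with and without smoothing (Theorem 1).
2. For two classes the worst-case order is $\Theta(n^4)$. For each fixed $m$ it is $\Omega(n^m)$ (Theorem 3).
3. The existence of a perfect classifier is decidable in polynomial time for fixed $m$, and is P-complete for $m=2$. With $m$ in the input, it is PSPACE-complete for smoothed classifiers and EXPTIME-complete for arbitrary ones (Theorems 2 and 4). The alphabet is always part of the input.

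These results concern what the models can express when their parameters are chosen freely. They do not concern any particular estimation method.

The closest earlier work is that of Place, van Rooijen and Zeitoun [10], who decide whether two regular languages are separated by a locally testable or a locally threshold testable language. In the tradition of Straubing's delay theorem [14], they bound the window in terms of a recognizing monoid, whose size may be exponential in that of the automata. We take from them the idea of pumping loops common to several states. Their results do not apply to $N$-gram classifiers, which use unbounded counts and are incomparable in power with threshold testable languages (Example 1 and Section 5.1).

Linear separation of languages in feature spaces was studied by Kontorovich, Cortes and Mohri [5], [8], and languages defined by hyperplanes by Clark, Costa Florêncio and Watkins [3]. Hayashi and Kamigaito [7] embed subregular families with fixed parameters so that they become linearly separable. Colbourn et al. [4] decide when a comparison between the counts of two given factors defines a regular language. Saarela [12] characterizes the regular languages whose words are all distinguished by finitely many factor counts. To our knowledge, no decision procedure or bound on $N$ was known for the present problem, even for two classes.

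## 2 Preliminaries and Notation

### 2.1 Formal languages

Let $\Sigma$ be a finite alphabet, $\lambda$ the empty word, and $\Gamma=\Sigma\cup\{\vdash,\dashv\}$, where $\vdash$ and $\dashv$ are end markers. A *task* is a sequence $L_1,\dots,L_m$ of nonempty regular languages over $\Sigma$, with $m\ge2$.

The class $L_i$ is given by a nondeterministic automaton $A_i$ over $\Gamma$, with state set $Q_i$, a *start state* $s_i$ and an *end state* $f_i$. We assume the following normal form.

- The only transition labelled $\vdash$ is a loop at $s_i$, and no other transition enters $s_i$.
- The transitions labelled $\dashv$ are exactly those entering $f_i$. The only transition leaving $f_i$ is a loop.
- Every state lies on a path from $s_i$ to $f_i$. The labels of these paths form the language $\vdash^*L_i\dashv^+$.

Any automaton for $L_i$ is put in this form by adding two states and deleting useless ones. The sets $Q_i$ are disjoint, $n=\max_i|Q_i|$, and $\iota(p)=i$ for $p\in Q_i$.

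A set of states is *looping* if some nonempty word, called a *common loop*, labels a closed path at each of them. If several paths have the same label and the tuple of their states is the same at two different times, those states form a looping set. A looping set that contains a start state contains only start states, and likewise for end states.

### 2.2 Classifiers and scores

Let $N\ge2$. The *$N$-grams* of $x\in\Sigma^*$ are the factors of length $N$ of $\vdash^{N-1}x\dashv^{N-1}$, counted with multiplicity. For $u\in\Gamma^{N-1}$ and $a\in\Gamma$, we write $u\cdot a$ for the suffix of length $N-1$ of $ua$.

A *model of order $N$* assigns to each $u\in\Gamma^{N-1}$ a distribution $p(\,\cdot\mid u)$ on $\Sigma\cup\{\dashv\}$. The probability $P(x)$ is the product of $p(a\mid u)$ over the factors $ua$ of length $N$ of $\vdash^{N-1}x\dashv$.

A *classifier* consists of models $P_1,\dots,P_m$ and priors $\pi_1,\dots,\pi_m>0$. It is *perfect* if $\pi_iP_i(x)>\pi_jP_j(x)$ for all $i\ne j$ and $x\in L_i$. It is *smoothed* if all its conditional probabilities are positive. A classifier of order $N$ can also be regarded as one of any greater order.

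A *score of order $N$* assigns a weight $h[v]\in\mathbb R\cup\{-\infty\}$ to each $v\in\Gamma^N$, with $h[\vdash^N]=h[\dashv^N]=0$. For $y\in\Gamma^*$, let $h[y]$ be the sum of the weights of its factors of length $N$. For $x\in\Sigma^*$, put
$$h(x)=h[\vdash^{N-1}x\dashv^{N-1}].$$
Scores with finite weights are thus the linear functions of the $N$-gram counts. Only the first $N$-gram of a word begins with $\vdash^{N-1}$, so any function of the first letter can be added to a score.

Let $E$ be a set of ordered pairs of distinct classes. A *solution* is a sequence of scores $h_1,\dots,h_m$ of the same order such that
$$h_i(x)>h_j(x)\qquad\text{for all }(i,j)\in E\text{ and }x\in L_i .$$
We work in two settings.

- In the *finite setting*, all weights must be finite and $E$ is arbitrary.
- In the *general setting*, the weight $-\infty$ is allowed and $E$ contains all pairs.

Smaller sets $E$ are needed only in Section 6.

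**Lemma 1.** *Let $E$ contain all pairs. There is a perfect classifier of order $N$ iff there is a solution of order $N$ in the general setting. There is a perfect smoothed classifier of order $N$ iff there is a solution of order $N$ in the finite setting.*

*Proof.* For any classifier, $\log(\pi_iP_i(x))$ is a score, with finite weights if the classifier is smoothed.

The converse is the usual normalization of a weighted automaton (cf. [1]). Subtract a large constant from all weights other than those of $\vdash^N$ and $\dashv^N$. This changes no comparison, and makes
$$Z_i(u)=\sum_{z\in\Sigma^*}\exp h_i[uz\dashv^{N-1}]$$
finite for every $u\in\Gamma^{N-1}$ not containing $\dashv$. For such $u$ with $Z_i(u)>0$, put
$$p_i(a\mid u)=\frac{e^{h_i[ua]}Z_i(u\cdot a)}{Z_i(u)}\quad(a\in\Sigma),\qquad p_i(\dashv\mid u)=\frac{e^{h_i[u\dashv^{N-1}]}}{Z_i(u)} .$$
For all other $u$ use the uniform distribution. Since $L_i\neq\emptyset$, we have $Z_i(\vdash^{N-1})>0$. The product defining $P_i(x)$ telescopes to $e^{h_i(x)}/Z_i(\vdash^{N-1})$. Take $\pi_i$ proportional to $Z_i(\vdash^{N-1})$. Finite weights give positive probabilities. □

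**Lemma 2.** *Let $h_1,\dots,h_m$ be a solution of order $N$.*

*(a) If $v\in\Gamma^N$ labels a path of $A_i$, then $h_i[v]$ is finite.*

*(b) There is $\varepsilon>0$ such that $h_i(x)\ge h_j(x)+\varepsilon$ for all $(i,j)\in E$ and $x\in L_i$.*

*Proof.* (a) Only the general setting needs an argument. The word $v$ is $\vdash^N$, $\dashv^N$, or an $N$-gram of some $x\in L_i$, and $h_i(x)>-\infty$ for such $x$.

(b) Fix $(i,j)\in E$ and form a graph on $Q_i\times\Gamma^{N-1}$. For each transition $p\xrightarrow{a}p'$, include an edge $(p,u)\to(p',u\cdot a)$ of weight $h_i[ua]-h_j[ua]$ whenever both terms are finite. The finite values of $h_i(x)-h_j(x)$ on $L_i$ are the weights of the paths from $(s_i,\vdash^{N-1})$ to $(f_i,\dashv^{N-1})$. All are positive, so no cycle on such a path is negative. Hence, if there are such paths, the least weight is attained on one of the finitely many simple ones. □

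## 3 Rings and Potentials

We first specify which pairs $(p,q)\in Q_i\times Q_j$, with $i\ne j$, are *useful*. In the finite setting, $(p,q)$ is useful iff $(i,j)\in E$.

In the general setting, class $j$ competes only for words whose $N$-grams it cannot forbid. To describe these words, let $G_{ij}$ be the graph on $Q_i\times Q_j$ with two kinds of edges:

- the transitions of the product automaton $A_i\times A_j$;
- a *jump* $(p,q)\to(p,q')$ whenever $\{p,q,q'\}$ is looping.

A pair is useful iff it lies on a path of $G_{ij}$ from $(s_i,s_j)$ to $(f_i,f_j)$.

In both settings the following holds.

**(U)** If a closed path of $A_i\times A_j$ contains a useful pair, then all its pairs are useful.

A *ring* is a cyclic sequence $T=(p_1,\dots,p_c)$ of states of distinct automata, with $2\le c\le m$, such that every pair $(p_k,p_{k+1})$ is useful. Indices are taken modulo $c$. There is a *move* $T\to T'$ to a ring $T'=(p'_1,\dots,p'_c)$ if some letter $a\in\Gamma$ labels a transition $p_k\to p'_k$ for every $k$.

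A *potential* is a real function $\varphi$ on the rings with three properties.

**(P1)** If $T\to T'$, then $\varphi(T')\le\varphi(T)$.

**(P2)** For every looping set $S$ of at most $3m-2$ states, there is a function $\omega:S\times\{1,\dots,m\}\to\mathbb R$ such that every ring with states in $S$ satisfies
$$\varphi(p_1,\dots,p_c)=\sum_{k=1}^c\omega\big(p_k,\iota(p_{k+1})\big).$$

**(P3)** A ring of start states has potential $0$, and a ring of $c$ end states has potential $c$.

For two classes and smoothed models, the rings are simply the pairs in $Q_1\times Q_2$. Property (P2) then says that
$$\varphi(p,q)+\varphi(p',q')=\varphi(p,q')+\varphi(p',q)$$
whenever $p,p',q,q'$ have a common loop.

*Example 1.* Let $L_1=(a^*ba^*c)^*a^*$ and $L_2=L_1ba^*$. In the natural automata, each state $p$ records the value $\nu(p)\in\{0,1\}$ of the number of $b$'s minus the number of $c$'s read so far. The function $\varphi(p,q)=2(\nu(q)-\nu(p))$ is a potential, and indeed counting letters separates the classes.

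No locally threshold testable language separates them. The words $x=(a^kba^kc)^ra^k\in L_1$ and $xba^k\in L_2$ have the same prefix and suffix of length $k-1$. They also have the same factors of length at most $k$, each occurring at least $r$ times.

## 4 Characterization of the Tasks That Have a Perfect Classifier

### 4.1 Potential obtained from a solution

Let $h_1,\dots,h_m$ be a solution of order $N$. After scaling, Lemma 2(b) holds with $\varepsilon=1$.

Let $p\in Q_i$, $j\ne i$ and $u\in\Gamma^{N-1}$. Let $Y(p,j,u)$ be the set of words $y$ that begin with $\vdash^{N-1}$, end with $u$, label a path from $s_i$ to $p$, and have $h_j[y]$ finite. Put
$$d(p,j,u)=\inf\{h_i[y]-h_j[y]:y\in Y(p,j,u)\}.$$
For a nonempty word $e$, let $u_e$ be the suffix of length $N-1$ of $e^N$.

**Lemma 3.** *Let $(p,q)\in Q_i\times Q_j$ be useful.*

*(a) If $u$ labels a path ending in $q$, then $d(p,j,u)>-\infty$.*

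*(b) If $e$ is a common loop of $p$ and $q$, then $Y(p,j,u_e)\neq\emptyset$.*

*Proof.* (a) We first find a word $z$, ending with $\dashv^{N-1}$, that labels a path from $p$ to $f_i$ and has $h_j[uz]$ finite. In the finite setting the last condition is automatic.

In the general setting, take a path of $G_{ij}$ from $(p,q)$ to $(f_i,f_j)$. Let $z_0,\dots,z_g$ be the labels of its jump-free parts, and let $e_1,\dots,e_g$ be common loops witnessing its jumps. Put
$$z=z_0e_1^Nz_1\cdots e_g^Nz_g\dashv^{N-1}.$$
This word labels a path from $p$ to $f_i$. If $g=0$, then $uz$ labels a path of $A_j$. Otherwise each of the words
$$uz_0e_1^N,\quad e_1^Nz_1e_2^N,\quad\dots,\quad e_g^Nz_g\dashv^{N-1}$$
labels a path of $A_j$, and every factor of length $N$ of $uz$ lies in one of them. By Lemma 2(a), $h_j[uz]$ is finite.

Now let $y\in Y(p,j,u)$. Then $yz$ is a word of $L_i$ with at least $N-1$ markers on each side, so $h_i[yz]>h_j[yz]$. Every score satisfies $h[yz]=h[y]+h[uz]$. Therefore $h_i[y]-h_j[y]>h_j[uz]-h_i[uz]$, a finite bound independent of $y$.

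(b) In the finite setting, take $\vdash^{N-1}ze^N$, where $z$ labels any path from $s_i$ to $p$. In the general setting, obtain $z$ from a path of $G_{ij}$ from $(s_i,s_j)$ to $(p,q)$, replacing each jump by the $N$-th power of a common loop as above. □

**Proposition 1.** *If there is a solution, then there is a potential.*

*Proof.* Call $u$ a *context* of the ring $T=(p_1,\dots,p_c)$ if all the sets $Y(p_k,\iota(p_{k+1}),u)$ are nonempty. A context labels a path ending in each $p_k$. By Lemma 3(a), the sum
$$\Phi(T,u)=\sum_k d\big(p_k,\iota(p_{k+1}),u\big)$$
is finite. Let $\varphi(T)$ be the minimum of $\Phi(T,u)$ over the contexts of $T$. Give all rings without a context one common value, at least as large as all the other values.

Suppose that $T\to T'$ by the letter $a$, and let $u$ be a context of $T$. The word $ua$ labels a path in every automaton of the ring, so all the weights $h_{\iota(p_k)}[ua]$ are finite. Appending $a$ to the words in the sets $Y$ shows that $u\cdot a$ is a context of $T'$, and that
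$$\Phi(T',u\cdot a)\le\Phi(T,u)+\sum_k\big(h_{\iota(p_k)}[ua]-h_{\iota(p_{k+1})}[ua]\big)=\Phi(T,u).\tag{1}$$
This gives (P1) when $T$ has a context. When it has none, (P1) holds because $\varphi(T)$ is maximal.

Let $S$ have a common loop $e$, and let $T$ be a ring with states in $S$. By Lemma 3(b), $u_e$ is a context of $T$. By (U), reading $e^N$ gives a sequence of moves from $T$ to itself, and this sequence turns every context into $u_e$. By (1), $\varphi(T)=\Phi(T,u_e)$. So (P2) holds with $\omega(p,j)=d(p,j,u_e)$ where this is finite, and $\omega(p,j)=0$ elsewhere.

Taking $e={\vdash}$ shows that rings of start states have value $0$. Taking $e={\dashv}$ shows that a ring of $c$ end states has value at least $c$. Lower this value to $c$. Property (P1) is preserved, because such a ring moves only to itself. Property (P2) holds on sets of end states with $\omega=1$, and is unaffected on the other looping sets. □

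### 4.2 Solution obtained from a potential

Let $\varphi$ be a potential, and put
$$\ell=2n^{3m-2},\qquad\mu=n^3,\qquad N=2\ell+2\mu .$$

A *block* is a word of $\Gamma^{\ell+2\mu}$. We denote the states of a path $\rho$ labelled by a block by $\rho(-\mu),\dots,\rho(\ell+\mu)$.

A *strand* over a word $w$ is a pair $(\rho,j)$, where $\rho$ is a path of some $A_i$ labelled $w$ and $j\ne i$. We regard it as an arc from $i$ to $j$ in a multigraph on $\{1,\dots,m\}$. A *circuit* is a simple directed cycle of strands. When strands carry weights, the weight of a walk is the sum of the weights of its arcs.

A strand $(\rho,j)$ over a block $w$ is *live* if $(\rho(t),\sigma(t))$ is useful for every path $\sigma$ of $A_j$ labelled $w$ and all $0\le t\le\ell$. If $C$ is a circuit of live strands, its states at time $t$ form a ring $C(t)$, and
$$C(0)\to C(1)\to\dots\to C(\ell).$$

**Lemma 4.** *Let $(i,j)\in E$ and $x\in L_i$. In the general setting, assume that every $N$-gram of $x$ labels a path of $A_j$. Let $\rho$ be a two-way infinite path of $A_i$ labelled $\cdots\vdash\vdash x\dashv\dashv\cdots$. Then the restriction of $(\rho,j)$ to any block is live.*

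*Proof.* This is immediate in the finite setting. In the general setting, let the block occupy the times $[-\mu,\ell+\mu]$, and let $\sigma_0$ be any path of $A_j$ with that label.

For each integer $k\ne0$, consider the block shifted by $k(\ell+\mu)$. It is a power of a marker or a factor of an $N$-gram of $x$, so it labels a path $\sigma_k$ of $A_j$. For powers of markers we choose the constant path at $s_j$ or $f_j$.

Consecutive blocks share $\mu+1>n^3$ times. At one of these times the states of $\rho,\sigma_k,\sigma_{k+1}$ form a looping set, so we can jump from $(\rho,\sigma_k)$ to $(\rho,\sigma_{k+1})$. We obtain a path of $G_{ij}$ from $(s_i,s_j)$ to $(f_i,f_j)$ that follows $(\rho,\sigma_0)$ throughout $[0,\ell]$. □

The next lemma is the main step. The potential is additive only on looping sets, and different circuits may pass through looping sets at different times. Nevertheless, one weighting serves all circuits at once.

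**Lemma 5.** *For every block $w$ there is a real weighting $W_w$ of its live strands such that every circuit $C$ of live strands satisfies*
$$\varphi(C(0))\ \ge\ W_w(C)\ \ge\ \varphi(C(\ell)).$$
*We may take $W_w=0$ if $w$ is a power of $\vdash$, and $W_w=1$ if $w$ is a power of $\dashv$.*

*Proof.* The last sentence follows from (P3). For any other block, consider the multigraph of live strands. Arcs joining different strongly connected components lie on no circuit, and we give them weight $0$. We may assume that there is a circuit.

*Reference strands.* In each strongly connected component choose a root, a spanning tree directed towards it, and a spanning tree directed away from it. Let $R$ be the union of all these trees. Then $|R|\le2m-2$, and any two vertices of the same component are joined by a directed path in $R$.

Let $R(t)$ be the tuple of states of these strands at time $t$. It follows a path in a product automaton with at most $n^{2m-2}$ states. The times in $[0,\ell]$ that it spends in a given strongly connected component $K$ of this product form an interval. Since
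$$\sum_K2|K|n^m\le\ell,$$
there is a component $K$ whose interval $J$ contains at least $2|K|n^m+1$ times. Choose $\tau\in J$ with at least $|K|n^m$ times of $J$ on each side.

Since $|J|>|K|$, the component $K$ contains a cycle, so the states of $R(\tau)$ form a looping set. By (P2), there is a weighting $b$ of $R$ with $b(C)=\varphi(C(\tau))$ for every circuit $C\subseteq R$.

For $t\in J$, the tuples $R(t)$ and $R(\tau)$ lie on a closed path of the product. By (U), its projection to such a circuit $C$ is a closed sequence of moves, along which $\varphi$ is constant by (P1). Hence
$$b(C)=\varphi(C(t))\qquad\text{for all circuits }C\subseteq R\text{ and all }t\in J.\tag{2}$$

*The weights.* For each arc $\theta$ from $i$ to $j$ within a component, fix a simple path $P_\theta$ in $R$ from $j$ to $i$. Then $C_\theta=\theta P_\theta$ is a circuit. Put
$$\beta_t(\theta)=\varphi(C_\theta(t))-b(P_\theta),\qquad W_w(\theta)=\beta_\tau(\theta).$$
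By (P1), $\beta_t(\theta)$ is nonincreasing in $t$.

*The inequalities.* Fix a circuit $C$. Call $t\in J$ *good* if the states of the strands of $R\cup C$ at time $t$ form a looping set. This set has at most $3m-2$ states.

Let $t$ be good. By (P2), there is a weighting $b'$ of $R\cup C$ with $b'(C')=\varphi(C'(t))$ for every circuit $C'\subseteq R\cup C$. By (2), $b'$ and $b$ agree on the circuits of $R$, and hence on all closed walks in $R$. The paths $P_\theta$ for $\theta\in C$, taken in reverse order, form such a closed walk. Therefore
$$\beta_t(C)=\sum_{\theta\in C}\big(b'(\theta)+b'(P_\theta)-b(P_\theta)\big)=b'(C)=\varphi(C(t)).$$

During $J$, the pair $(R(t),C(t))$ takes at most $|K|n^m$ values. It therefore repeats among the times $t\le\tau$ of $J$, and also among the times $t\ge\tau$. So there are good times $t_0\le\tau\le t_1$, and
$$\varphi(C(0))\ge\varphi(C(t_0))=\beta_{t_0}(C)\ge\beta_\tau(C)\ge\beta_{t_1}(C)=\varphi(C(t_1))\ge\varphi(C(\ell)).$$
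□

**Proposition 2.** *If there is a potential, then there is a solution of order $N=2\ell+2\mu$.*

*Proof.* Let $v\in\Gamma^N$. Let $v^-$ and $v^+$ be the blocks that are a prefix and a suffix of $v$. Time $\ell$ of $v^-$ coincides with time $0$ of $v^+$.

Consider the strands $\theta$ over $v$ whose restrictions $\theta^-$ and $\theta^+$ to these blocks are both live. Give them the weights
$$\delta(\theta)=W_{v^+}(\theta^+)-W_{v^-}(\theta^-).$$
By Lemma 5, every circuit $C$ of such strands satisfies
$$\delta(C)\le\varphi(C^+(0))-\varphi(C^-(\ell))=0.$$

We now use the standard longest-path solution of a system of difference constraints. Let $h_i[v]$ be the greatest $\delta$-weight of a possibly empty walk starting at $i$. This number is finite, it is $0$ when $v$ is a power of a marker, and
$$h_i[v]-h_j[v]\ge\delta(\theta)\qquad\text{for each such strand }\theta\text{ from }i\text{ to }j.\tag{3}$$
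In the general setting, reset $h_i[v]$ to $-\infty$ whenever $v$ labels no path of $A_i$.

Let $(i,j)\in E$ and $x\in L_i$. Then $h_i(x)$ is finite, so we may assume that $h_j(x)$ is finite too. Thus Lemma 4 applies, and none of the weights occurring in these two sums has been reset.

Take $\rho$ as in Lemma 4, with $x$ in positions $1,\dots,|x|$. Let $W_k$ be the weight of the restriction of $(\rho,j)$ to the block starting at position $k$. Summing (3) over the $N$-grams of $x$ gives
$$h_i(x)-h_j(x)\ \ge\sum_{k=2-N}^{|x|}(W_{k+\ell}-W_k)=\sum_{k=|x|+1}^{|x|+\ell}W_k-\sum_{k=2-N}^{1-N+\ell}W_k .$$
On the right, the blocks of the first sum are powers of $\dashv$ and those of the second are powers of $\vdash$. So $h_i(x)-h_j(x)\ge\ell>0$. □

Propositions 1 and 2, with Lemma 1, give the main result.

**Theorem 1.** *In either setting, the following are equivalent.*

1. *There is a solution of some order.*
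2. *There is a potential.*
3. *There is a solution of order $4n^{3m-2}+2n^3$.*

*In particular, a task that has a perfect classifier has one of order $4n^{3m-2}+2n^3$. The same is true of perfect smoothed classifiers.*

## 5 Deciding the Existence of a Perfect Classifier

In this section $E$ contains all pairs. Theorem 1 justifies the algorithm of Figure 1, which does not examine any $N$-gram.

```
INPUT:  automata A_1,...,A_m; the setting (finite or general)
OUTPUT: whether a perfect classifier (smoothed, in the finite
        setting) of some order exists
METHOD:
   Find the looping sets S of at most 3m-2 states
   Find the useful pairs, the rings and the moves
   Take an unknown φ(T) for each ring T
   Take an unknown ω_S(p,j) for each S, state p in S and class j
   Answer YES iff the linear system (P1), (P2), (P3) is feasible
End.
```

**Fig. 1.** Decision algorithm.

### 5.1 Example of run

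Let $L_1=a^*ba^*ca^*$ and $L_2=a^*ba^*ba^*\cup a^*ca^*ca^*$, in the finite setting. Besides their start and end states, the natural automata have states $p_0,p_1,p_2$ and $q_0,q_b,q_c,q_2$. All of these have the loop $a$, so (P2) forces $\varphi(p,q)$ to be a function of $p$ plus a function of $q$ on them. The letters $b$ and $c$ give
$$\varphi(p_0,q_0)\ge\varphi(p_1,q_b),\qquad\varphi(p_0,q_b)\ge\varphi(p_1,q_2),$$
$$\varphi(p_1,q_0)\ge\varphi(p_2,q_c),\qquad\varphi(p_1,q_c)\ge\varphi(p_2,q_2).$$
Adding these inequalities yields $\varphi(p_0,q_0)\ge\varphi(p_2,q_2)$. But (P1) and (P3) give $\varphi(p_0,q_0)\le0$ and $\varphi(p_2,q_2)\ge2$. The answer is NO.

The thresholds of [11] solve this task. The $(1,2)$-TTSS language of words with at most one $b$ and at most one $c$ contains $L_1$ and is disjoint from $L_2$.

### 5.2 Time and space complexity

We use two facts from [13]. Feasibility of a rational linear system is decidable in polynomial time. Moreover, a feasible system has a solution whose bit size is polynomial in the number of unknowns and the largest bit size of a single constraint, however many constraints there are.

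**Theorem 2.** *The existence of a perfect classifier, and that of a perfect smoothed classifier, are decidable in time $(mn)^{O(m)}|\Sigma|^{O(1)}$. The second problem is also in PSPACE.*

*Proof.* There are $(mn)^{O(m)}$ rings and sets $S$. Whether $S$ is looping is a reachability question in a product automaton with at most $n^{3m-2}$ states. Useful pairs are found by reachability in the graphs $G_{ij}$. The linear system has size $(mn)^{O(m)}$, which proves the time bound.

In the finite setting, every cyclic sequence of at least two states of distinct automata is a ring. Call a ring *short* if it has two or three states, and *looping* if its states form a looping set. Every function of the form in (P2) satisfies, for $c\ge4$,
$$\varphi(p_1,\dots,p_c)=\sum_{k=2}^{c-1}\varphi(p_1,p_k,p_{k+1})-\sum_{k=3}^{c-1}\varphi(p_1,p_k).\tag{4}$$

Take as unknowns only the values on the $O((mn)^3)$ short looping rings. Define the values on longer looping rings by (4), choosing as $p_1$ the state of least class index. Impose the following constraints:

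- (P2) for short rings;
- (P3);
- $\varphi(T')\le\varphi(T)$ whenever $T$ and $T'$ are looping rings and $T'$ is reachable from $T$ by moves.

The restriction of a potential satisfies these constraints. Conversely, suppose that they are satisfied. By (4), property (P2) holds for all rings. Give each nonlooping ring the least value of a looping ring from which it is reachable, or the greatest value of any looping ring if there is none. Then (P1) holds, so we have a potential.

Each instance of (P2) for short rings says that a vector lies in the image of a $0/1$ matrix of polynomial size. It is therefore equivalent to linear equations of polynomial bit size. The other constraints also have polynomial bit size. So a feasible system has a solution of polynomial size.

We enumerate the candidates of that size and check the constraints one at a time. Reachability in the products is decidable in polynomial space, so the whole procedure runs in polynomial space. □

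## 6 Lower Bounds

We use *counter automata* $D_1,\dots,D_M$ in base $d\ge2$, over letters $c_1,\dots,c_M$. The automaton $D_k$ has states $0,\dots,d-1$, with $0$ initial, and the following transitions:

- $c_k$ leads from $q$ to $q+1$ for $q<d-1$;
- $c_l$ with $l>k$ leads from $d-1$ to $0$;
- $c_l$ with $l<k$ is a loop at every state.

Read a state of their product as a number with $M$ digits, least significant first. Each number below $d^M-1$ has exactly one outgoing transition, which adds $1$, and $d^M-1$ has none. So the product is acyclic. Let $R_k$ be the language of $D_k$ with final state $d-1$. The languages $R_k$ have exactly one common word $z$, and $|z|=d^M-1$.

Let $a,b$ be new letters. If $N\le d^M$, no window of length $N$ contains both the first and the last letter of $aza$. Hence every score $h$ of order at most $d^M$ satisfies
$$h(aza)+h(bzb)=h(azb)+h(bza).\tag{5}$$

### 6.1 Cyclic comparisons

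Let $K_1,\dots,K_m\subseteq\Sigma^+$ be nonempty regular languages. A *cyclic solution* is a solution for them in the finite setting with $E=\{(i,i+1)\}$, indices being taken modulo $m$. For this $E$, the rings are the tuples with one state from every automaton.

Using new letters $0,1,\alpha_i,\#_i$, and writing $\Delta=\Sigma\cup\{0,1\}$, define two tasks:
$$L_i=\alpha_i0^*K_i1^*\ \cup\ \alpha_{i-1}0^*1^*,\qquad L'_i=L_i\cup\#_i\Delta^* .$$
Automata in normal form for these languages are obtained by adding at most seven states to an ordinary automaton for $K_i$. The construction preserves determinism.

**Lemma 6.** *(a) If $(L_i)$ has a perfect smoothed classifier of order $N$, or $(L'_i)$ has a perfect classifier of order $N$, then there is a cyclic solution of order $N$.*

*(b) If there is a cyclic solution, then $(L'_i)$ has a perfect classifier. If its scores are bounded on $\Sigma^*$, then $(L_i)$ has a perfect smoothed classifier.*

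*Proof.* (a) Take scores $h_i$ from Lemma 1. In both cases they are finite on $\Delta^N$, in the second case because $\#_i\Delta^*\subseteq L'_i$. Put
$$g_i(x)=h_i[0^Nx1^N]-h_i[0^N1^N].$$
With $0$ and $1$ playing the part of the markers, this is a score of order $N$ with finite weights.

Let $x\in K_i$. Then $y=\alpha_i0^Nx1^N$ lies in $L_i$ and $y_0=\alpha_i0^N1^N$ lies in $L_{i+1}$. These words have the same $N$-grams outside $\Delta^N$, so $h_i$ and $h_{i+1}$ are finite on both. Adding $h_i(y)>h_{i+1}(y)$ and $h_{i+1}(y_0)>h_i(y_0)$ gives $g_i(x)>g_{i+1}(x)$.

(b) Let $(g_i)$ be a cyclic solution. By Lemma 2(b) and scaling, assume $g_i\ge g_{i+1}+2$ on $K_i$. The $N$-grams of $\lambda$ occur in no other word, so we may also assume $g_i(\lambda)=0$.

Let $h_i[v]=g_i[v']$, where $v'$ is obtained from $v$ by replacing $0$ and all letters $\alpha_l,\#_l$ by $\vdash$, and $1$ by $\dashv$. A word of $\alpha_l0^*x1^*$, with $x\in\Sigma^*$, then has score $g_i(x)$. Now add a term depending on the first letter: $0$ for $\alpha_i$ and $\#_i$, $1$ for $\alpha_{i-1}$, and $-\infty$ otherwise.

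On words beginning with $\#_i$, only $h_i$ is finite. On $\alpha_i0^*x1^*$, only $h_i=g_i(x)$ and $h_{i+1}=g_{i+1}(x)+1$ are finite. The first is larger if $x\in K_i$, and the second is larger if $x=\lambda$. So these scores are a solution for $(L'_i)$.

If the $g_i$ are bounded, a sufficiently negative constant can replace $-\infty$ for the task $(L_i)$. Lemma 1 completes the proof. □

**Lemma 7.** *If the $K_i$ have a common word, there is no cyclic solution. If they have no common word, and only finitely many words are prefixes of words of every $K_i$, then there is a cyclic solution with bounded scores.*

*Proof.* A common word $x$ would give $g_1(x)>\dots>g_m(x)>g_1(x)$.

For the second statement, choose $N-1$ greater than the length of every common prefix. The first $N-1$ letters of $x\dashv^{N-1}$ then determine an index $\kappa(x)$ with $x\notin K_{\kappa(x)}$. Put
$$g_i(x)=-\big((i-\kappa(x)-1)\bmod m\big).$$
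This is a bounded score, since it depends only on the unique $N$-gram of $x$ that begins with exactly one $\vdash$. Moreover, $g_i(x)-g_{i+1}(x)=1$ unless $i=\kappa(x)$. □

### 6.2 Order

**Theorem 3.** *Let $d\ge2$.*

*(a) There is a two-class task over six letters, given by deterministic automata with $2d+3$ states, that has a perfect smoothed classifier but no perfect classifier, smoothed or not, of order at most $d^4$.*

*(b) For each $m\ge2$ there is an $m$-class task, given by deterministic automata with at most $2d+9$ states, that has a perfect smoothed classifier but none of order at most $d^m$. There is also such a task for classifiers that need not be smoothed.*

*Proof.* (a) With $M=4$, put
$$L_1=aR_1a\cup bR_2b,\qquad L_2=aR_3b\cup bR_4a.$$
Each automaton consists of two counter automata, one state reached after the last letter, and the start and end states.

Let $\varphi=0$ on $(s_1,s_2)$, on $D_1\times D_3$ and on $D_2\times D_4$, and let $\varphi=2$ elsewhere. No move leaves the set where $\varphi=0$, so (P1) holds. Property (P3) is clear. A looping set of counter states misses one of the four counter automata, because their product is acyclic. On such a set $\varphi$ depends on only one of its two arguments, so (P2) holds. By Theorem 1 there is a perfect smoothed classifier.

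For a solution of order at most $d^4$, the left side of (5) would be larger for $h_1$ than for $h_2$, and the right side would be larger for $h_2$ than for $h_1$. This is impossible.

(b) With $M=m$, put $K_1=aR_1a\cup bR_1b$ and $K_i=aR_ib\cup bR_ia$ for $i\ge2$. These languages have deterministic automata with $2d+2$ states. We have $K_1\cap K_2=\emptyset$, and there are finitely many common prefixes. Lemma 7 gives a cyclic solution with bounded scores.

Suppose that $(g_i)$ is a cyclic solution of order at most $d^m$. Let $H_i$ be the common value of the two sides of (5) for $g_i$. Then $H_1>H_2>\dots>H_m>H_1$, a contradiction. By Lemma 6, the tasks $(L_i)$ and $(L'_i)$ have the required properties. □

### 6.3 Hardness

We use two classical results. Deciding whether a list of deterministic automata accept a common word is PSPACE-complete [9]. Alternating polynomial space equals EXPTIME, and alternating logarithmic space equals P [2].

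**Theorem 4.** *Let the alphabet and the automata be the input, with $m$ unrestricted in (a) and (b).*

*(a) The existence of a perfect smoothed classifier is PSPACE-complete.*

*(b) The existence of a perfect classifier is EXPTIME-complete.*

*(c) For two classes, both problems are P-complete.*

*Proof.* The upper bounds are given by Theorem 2.

**(a)** Take a list of deterministic automata. We may assume that their languages are nonempty and do not contain $\lambda$. Choose $M$, polynomial in the input size, such that $2^M$ exceeds the number of states of their product.

Use an alphabet of pairs. The given automata read the first component. The second is read by $M$ binary counter automata with all states final. Let the $K_i$ be the languages of all these automata, with $\lambda$ removed.

The $K_i$ have finitely many common prefixes, and they have a common word iff the given automata do. By Lemmas 6 and 7, $(L_i)$ has a perfect smoothed classifier iff there is no common word.

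**(b)** Fix an alternating machine working in polynomial space, and an input. We may assume that every nonhalting configuration has two successors, numbered $0$ and $1$. We may also assume that every branch from the initial configuration halts in fewer than $2^M$ steps, with $M$ polynomial. We construct languages $K_i$ that have a cyclic solution iff the machine rejects. Lemma 6 then gives the reduction.

*Data automata.* The automata $B_3,\dots,B_m$ consist of one that stores the control state and head position, one for each tape cell, and $M$ binary counter automata. A tuple $z=(z_3,\dots,z_m)$ of their states is a configuration together with a clock value. They read three kinds of letters.

- A *step letter* specifies a nonhalting control state, a head position, a scanned symbol, a choice $\epsilon\in\{0,1\}$ and a counter letter. Each data automaton checks the part that concerns it and updates its state. The letter is existential or universal according to its control state.
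- A *test letter* $\langle k,q\rangle$, where $q$ is a state of $B_k$, labels in $B_k$ only a loop at $q$. In every other data automaton it labels a loop at each state.
- Two *split letters* $\sigma_0,\sigma_1$ label loops at all data states.

For each choice $\epsilon$, a tuple $z$ has at most one successor $z^\epsilon$ under a step letter. Each step increases the clock.

*Control automata.* The automaton $B_1$ has states $\circ$ and $(\epsilon,k)$, for $\epsilon\in\{0,1\}$ and $3\le k\le m$. The automaton $B_2$ has states $\circ,0,1$. Their transitions are listed below, where $(\epsilon,m+1)$ means $(\epsilon,3)$.

| letter | $B_1$ | $B_2$ |
|---|---|---|
| existential step | $\circ\to\circ$ | $\circ\to\circ$ |
| $\sigma_\epsilon$ | $\circ\to(\epsilon,3)$ | $\circ\to\epsilon$ |
| $\langle k,q\rangle$ | $(\epsilon,k)\to(\epsilon,k+1)$ for both $\epsilon$ | $0\to0$, $1\to1$ |
| universal step with choice $\epsilon$ | $(\epsilon,3)\to\circ$ | $1-\epsilon\to\circ$ |

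The initial tuple is $(\circ,\circ,z_{\rm in})$, where $z_{\rm in}$ is the initial configuration with clock $0$. The final states are $\circ$ in $B_1$ and $B_2$, the states with accepting control state in the head automaton, and all states of the other data automata.

Put $K_i=\gamma L(B_i)\cup\{\gamma_i\}$, with new letters $\gamma,\gamma_1,\dots,\gamma_m$. Use the corresponding automata in normal form. By Theorem 1, it suffices to show that a potential exists iff the machine rejects.

*Suppose that the machine accepts and that $\varphi$ is a potential.* We prove $\varphi(\circ,\circ,z)\ge m$ for every $z$ in an accepting computation tree, by induction from the leaves. Every state used below lies on an accepting path of its own automaton, so it survives in the normal form.

At a leaf, $(\circ,\circ,z)$ moves to the ring of end states, whose potential is $m$. At an existential node, it moves to the ring of the chosen successor.

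At a universal node, put $T_{\epsilon\eta}=((\epsilon,3),\eta,z)$. These four rings involve $m+2\le3m-2$ states, with common loop $\langle3,z_3\rangle\cdots\langle m,z_m\rangle$. By (P1) and (P2),
$$2\varphi(\circ,\circ,z)\ge\varphi(T_{00})+\varphi(T_{11})=\varphi(T_{01})+\varphi(T_{10})\ge\varphi(\circ,\circ,z^0)+\varphi(\circ,\circ,z^1)\ge2m.$$

This completes the induction. But the ring of start states has potential $0$ and moves to $(\circ,\circ,z_{\rm in})$, a contradiction.

*Suppose that the machine rejects.* Define $v(z)\in[0,1]$ by downward induction on the clock, giving a missing successor the value $0$. Write $\bar v(z)=(v(z^0)+v(z^1))/2$, and put
$$v(z)=\begin{cases}1&\text{if }z\text{ is accepting},\\ \max(v(z^0),v(z^1))&\text{if }z\text{ is existential},\\ \bar v(z)&\text{otherwise.}\end{cases}$$
Then $v(z)\ge\bar v(z)$ always. Also, $v(z)=1$ only if the machine accepts from $z$, so $v(z_{\rm in})<1$.

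Define $\psi$ to be $v(z_{\rm in})$ on the ring of start states, and put
$$\psi(\circ,\circ,z)=v(z),\qquad\psi((\epsilon,k),\eta,z)=\begin{cases}\bar v(z)&\text{if }\eta=\epsilon,\\ v(z^\epsilon)&\text{if }\eta=1-\epsilon.\end{cases}$$
Give every other ring, including the ring of end states, the maximal value $1$.

We check (P1) for $\psi$. Existential steps and splits do not increase it. Tests and universal steps preserve it, as do the moves from the ring of start states. The ring $(\circ,\circ,z)$ reads $\dashv$ only when $z$ is accepting, and then its value is $1$. Moves from the remaining rings start at the maximal value.

For (P2), let $S$ contain a ring and have a common loop $e$. If $e$ is a power of a marker, then $S$ contains only one ring. Otherwise $e$ contains no step letter, because of the clock. It then contains no split letter either, since $B_1$ returns to $\circ$ only by a step.

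So $e$ consists of tests. Its first letter fixes the index $k$ of the states of $B_1$ in $S$. It contains a test for every data automaton, and these tests fix $z$. The rings in $S$ are therefore among the four rings $((\epsilon,k),\eta,z)$. On these,
$$\psi_{00}+\psi_{11}=2\bar v(z)=\psi_{01}+\psi_{10},$$
so $\psi$ is a function of $\epsilon$ plus a function of $\eta$. This proves (P2).

All rings have one state from each automaton, so adding a constant preserves (P2). Hence
$$\varphi=m\,\frac{\psi-v(z_{\rm in})}{1-v(z_{\rm in})}$$
is a potential.

**(c)** Apply the construction of (b) to an alternating machine working in logarithmic space, storing the input head position with the control state and taking $M$ logarithmic. Replace $B_1$ and all the data automata by their product, which has polynomial size and is computable in logarithmic space.

Two automata remain. The argument of (b) applies unchanged, with $2$ as the potential of the ring of end states and four states in the looping set at a universal node. For two languages, a cyclic solution exists iff a perfect smoothed classifier does. Lemma 6 transfers the hardness to classifiers that need not be smoothed. □

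## 7 Conclusions

For regular classes, one linear system determines whether $N$-gram models of any order can classify without error. If they can, an order polynomial in the size of the automata suffices for each fixed number of classes, and the quartic bound for two classes is tight. When the number of classes is unrestricted, the problem is PSPACE-complete for smoothed models and EXPTIME-complete when segments may be forbidden.

Two questions remain open. For $m\ge3$, we have shown only that the optimal exponent of $n$ lies between $m$ and $3m-2$. Also, the characterization does not cover the stochastic $(k,r)$-TTSS automata of [11] with $r\ge2$, whose probabilities may depend on the counts of the restricted segments.
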